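# GEOMETRIC CONTINUATION GIVES A NEARLY LINEAR TIME APPROXIMATION SCHEME FOR TOTAL VARIATION DEBLURRING WITH GAUSSIAN AND RELATED KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FTVd algorithm of Wang, Yang, Yin and Zhang alternates a shrinkage step with an FFT solve while a penalty parameter grows geometrically. We bound the number of iterations it needs for isotropic total variation reconstruction of periodic $n\times n$ gray-scale images. The analysis covers discrete Gaussian and Matérn blurs of any width between $1$ and $n$, and any fixed nonnegative finite kernel without spectral zeros. With a suitable growth ratio, the algorithm comes within a factor $1+\epsilon$ of the optimal value after a number of iterations that is polynomial in $1/\epsilon$ and polylogarithmic in $n$, the fidelity weight and the size of the data. No sparsity or error bound is assumed. With one iteration per doubling of the penalty, logarithmically many iterations already give an oracle inequality, which for denoising is minimax up to logarithms. In contrast, on some denoising problems both this algorithm and split Bregman need $\Omega(n)$ iterations from the standard starting points, for every fixed penalty.

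**Key words.** Half-quadratic splitting, continuation, isotropic total variation, iteration complexity

**AMS subject classifications.** 68U10, 65K10, 65T50, 90C25

**1. Introduction.** This paper concerns the number of Fast Fourier Transforms (FFTs) needed to deblur an image by total variation (TV) minimization. Let $f$ be an observed image with $N=n^2$ pixels, $K$ a convolution, and $D$ the forward difference gradient, with periodic boundary conditions. The TV/$L^2$ model, which goes back to [11], is

$$J^*=\min_u J(u),\qquad J(u)=\sum_x|Du(x)|+\frac\mu2\|Ku-f\|^2. \tag{1.1}$$

Wang, Yang, Yin and Zhang [14] replace it with the half-quadratic function (compare [4])

$$\sum_x|w(x)|+\frac\beta2\|w-Du\|^2+\frac\mu2\|Ku-f\|^2 \tag{1.2}$$

and minimize alternately in $w$ and $u$, at a cost of three FFTs per iteration.

Their theory treats a fixed $\beta$. The speed of their method, FTVd, comes from continuation: $\beta$ is doubled after one or two iterations, and about twelve iterations suffice in their experiments. They raise two questions. How should continuation be done, and how does the iteration count depend on the image size? Rapidly increasing penalties have since become common in imaging [9, 18].

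The difficulty is that the thresholds $1/\beta$ are summable. The iterates can therefore freeze before they reach a minimizer. We prove, for a class of blurs that includes Gaussians, that a suitable geometric schedule nevertheless gets arbitrarily close to the optimal value.

**1.1. Notation.** Images are functions on $\Omega=(\mathbb Z/n\mathbb Z)^2$, $n\ge4$, also viewed as periodic functions on $\mathbb Z^2$. Fields take values in $\mathbb R^2$. Distances and balls among pixels refer to the graph distance. For an image or field $a$, we write $|a(x)|$ for the Euclidean length, and $\|a\|_1,\|a\|,\|a\|_\infty$ for the 1-, 2- and maximum norms of these lengths.

For a weight $\omega\ge0$, let $\|a\|_\omega^2=\langle\omega a,a\rangle$ and $[T,\omega]=T\omega-\omega T$. A convolution $T$ has kernel $T(x)$ on $\mathbb Z^2$ and symbol $\hat T$, and $\nabla^j$ denotes any difference of order $j$. We put $\mathcal L=D^TD$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Arithmetic is exact.

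By Parseval's identity, a convolution whose symbol vanishes at zero and is bounded elsewhere by $\hat{\mathcal L}^{-1/2}$ has a kernel on $\Omega$ of 2-norm $O(\sqrt{\log n})$. In particular,

$$\|u-\operatorname{mean}u\|\le C\sqrt{\log n}\,\|Du\|_1. \tag{1.3}$$

**1.2. Existing complexity results.** The fixed-penalty theory of [14] has been extended to penalties that converge to a finite limit [17]. Other continuation methods have been analyzed under restricted eigenvalue conditions [15] or error bounds [16], with iteration counts that depend on the corresponding constants.

Jacobs, Léger, Li and Osher [8] analyze an FFT-based method for denoising images with values in $[0,1]$ on the unit square. It attains additive error $\epsilon$ in $O(\sqrt\lambda\,\mathrm{TV}(u^*)\epsilon^{-3/2})$ iterations, where $u^*$ is the minimizer. This is independent of the grid for a fixed continuum problem, but it is polynomial in the continuum weight $\lambda=\mu n$. Chin, Mądry, Miller and Peng [1] obtain relative error $\epsilon$ for isotropic denoising in time $\tilde O(N^{4/3}\epsilon^{-8/3})$.

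Wavelet thresholding solves planar denoising within a constant factor [2], and specially built preconditioners give almost linear time schemes for related flow problems [13]. We know of no earlier polylogarithmic bound for FTVd with continuation. Nor do we know an earlier nearly linear time approximation scheme for (1.1) with Gaussian blur of unrestricted width.

**1.3. Contributions.** The upper bounds below hold for the regular blurs of Definition 2.1.

1. We prove that geometric continuation attains $J(u)\le(1+\epsilon)J^*$ in $O((L/\epsilon)^C)$ iterations, where $L$ is logarithmic in the problem parameters. The bound holds for every nonconstant image and is uniform in the width of the blur, although a Gaussian blur can have condition number $\exp(cN)$.
2. We prove that one iteration per doubling gives an oracle inequality. For denoising with white Gaussian noise, $\lceil\log_24N\rceil$ iterations attain the minimax risk over TV balls up to logarithms.
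3. We prove that continuation is necessary. With any fixed penalty and the start $0$ or $f$, both alternating minimization and split Bregman [5] can need $\Omega(n)$ iterations.

The exponent $C$ in the first result is very large. That result settles the type of dependence on the problem size, but it does not supply practical constants.

**1.4. Organization.** Section 2 states the algorithm and the upper bounds. Section 3 shows that the auxiliary variable stays localized and proves the oracle inequality. Section 4 proves the approximation theorem. Section 5 gives the lower bounds, and Section 6 concludes.

**2. Algorithm, main results and related ideas.** Write $t=1/\beta$ for the threshold, and let

$$P_t(z)=\frac z{\max\{t,|z|\}},\qquad G_\gamma=(\mathcal L+\gamma K^TK)^{-1}.$$

For $\gamma=0$ the inverse is a pseudoinverse.

**2.1. The algorithm.** We perform one iteration of [14] for each value of $\beta$.

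ALGORITHM 1. *Input* $f,K,\mu>0,\beta_0>0$, *an integer* $m\ge1$, *and* $u_0$ *with* $\beta_0\|Du_0\|_\infty\le1$.

**For** $k=0,1,2,\dots$, with $t_k=1/\beta_k$, **Do**

1) $w_k=Du_k-t_kP_{t_k}(Du_k)$.
2) $u_{k+1}=G_{\mu t_k}(D^Tw_k+\mu t_kK^Tf)$.
3) $\beta_{k+1}=(1+1/m)\beta_k$.

**End Do**

The condition on $u_0$ says that $w_0=0$. It holds for constant $u_0$, and for $u_0=f$ when $\beta_0$ is small. The choice $m=1$ is doubling.

**2.2. Regular blurs.** We need step 2 to act locally, on a length scale that grows with $\beta$.

DEFINITION 2.1. *A nonnegative kernel $K$ of unit sum is* regular, *with width $s\ge1$ and constant $A\ge1$, if $\sum|x|K(x)\le As$ and there is a nonincreasing function $\ell:(0,\infty)\to[1,\infty)$ with the following properties.*

*(a) $\ell(\gamma)=\gamma^{-1/2}$ for $\gamma\le s^{-2}$, and $\gamma^{1/4}\ell(\gamma)$ is nondecreasing for $\gamma\ge s^{-2}$.*

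*(b) Let $\gamma\ne0$ be complex with $|\arg\gamma|\le3\pi/4$. Put $\ell=\ell(|\gamma|)$ and $\lambda=A\log^8(2+s+|\gamma|+1/|\gamma|)$. Then each of the kernels $H=G_\gamma$, $|\gamma|^{1/2}\ell K^TG_\gamma$, $\gamma\ell^2K^TKG_\gamma$ satisfies*

$$|\nabla^jH(x)|\le\lambda(1+|x|)^{-j}\exp\big(-|x|/(\lambda\ell)\big),\qquad0\le j\le3. \tag{2.1}$$

PROPOSITION 2.2. *The following blurs are regular:*

*(i) the discrete Gaussian $K=\exp(-s^2\mathcal L/2)$, for all $s\ge1$, with an absolute constant $A$;*

*(ii) the Matérn blur $K=(I+s^2\mathcal L)^{-a}$, for all $s\ge1$ and positive integers $a$, with $A$ depending only on $a$;*

*(iii) any finitely supported nonnegative $K$ of unit sum whose symbol has no real zeros, with $s=1$ and $A$ depending on $K$. This includes $K=I$.*

*Proof.* Constants here may depend on $a$ in case (ii) and on $K$ in case (iii). The kernels in (i) and (ii) are probability distributions with second moment $O(s^2)$. For $\gamma\ge s^{-2}$, take $\ell(\gamma)=s$ in cases (i) and (iii), and $\ell(\gamma)=\max\{1,s(\gamma s^2)^{-1/(2+4a)}\}$ in case (ii).

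Let $B=C\log(2+|\gamma|s^2)$ with $C$ large, and $\vartheta=c/B^2$ with $c$ small. Consider complex frequencies $\zeta$ with

$$\operatorname{Re}\zeta\in[-\pi,\pi]^2,\qquad|\operatorname{Im}\zeta|\le\vartheta r,\qquad r=|\operatorname{Re}\zeta|+1/\ell.$$

Put $y=\hat{\mathcal L}(\zeta)$ and $\kappa=\hat K(\zeta)\hat K(-\zeta)$. We have $|y-\hat{\mathcal L}(\operatorname{Re}\zeta)|\le C\vartheta r^2$. Hence $|y|+\ell^{-2}$ is comparable to $r^2$, and $y$ lies in the disc $|y|\le C\sqrt\vartheta\,\ell^{-2}$ or in the sector $|\arg y|\le C\sqrt\vartheta$. In all three cases:

- $|\gamma\kappa|\ge c\ell^{-2}$ when $|y|\le\ell^{-2}$;
- $|\gamma\kappa|\le C\ell^{-2}\le|y|/2$ when $|y|\ge B\ell^{-2}$;
- $|\arg\kappa|\le\pi/16$ when $y$ lies in the sector and $|y|\le B\ell^{-2}$.

These follow from $\kappa=\exp(-s^2y)$ in (i), from $\kappa=(1+s^2y)^{-2a}$ in (ii), and from positivity of $\kappa$ at real frequencies in (iii). The second assertion is vacuous if $\ell=1$.

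Consequently $|y+\gamma\kappa|\ge c(|y|+|\gamma\kappa|)\ge c'r^2$. The symbols of the three kernels are therefore holomorphic in this region, the poles of $\kappa$ in (ii) giving removable singularities. The first and third are bounded by $CBr^{-2}$. So is the second, whose modulus is comparable to their geometric mean.

Suppose $|x_1|\ge|x_2|$, the other case being symmetric. In the Fourier inversion integral, move $\zeta_1$ to the curve $\operatorname{Im}\zeta_1=\vartheta r\operatorname{sgn}x_1$. The end contributions cancel by periodicity, and

$$|\nabla^jH(x)|\le CB\int_{[-\pi,\pi]^2}r^{j-2}\exp(-\vartheta r|x|/2)\le\frac{CB\log(2\ell)}{\vartheta^{3}(1+|x|)^j}\exp\Big(-\frac{\vartheta|x|}{4\ell}\Big).$$

This gives (2.1). □

**2.3. Main results.** From here through Section 4, **$K$ is regular with constant $A$ and width $s\le n$**. For $V>0$ and an index $k$, put

$$L(V)=\log\Big(N+\mu V+\frac1{\mu V}+\frac1{\beta_0V}+\beta_kV\Big).$$

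THEOREM 2.3 (Approximation). *Suppose $J^*>0$ and $\beta_0\le1/(4J^*)$. For all $m,k\ge1$, Algorithm 1 satisfies*

$$J(u_k)\le\big(1+C_AL(J^*)^Cm^{-c}\big)J^*+\frac N{2\beta_k}.$$

*Here $C_A$ depends only on $A$, and one may take $c=10^{-4}$.*

The value $J^*$ need not be known.

COROLLARY 2.4. *Let $J_0=\frac\mu2\|f-\operatorname{mean}f\|^2>0$, $0<\epsilon<1$, and $L_0=\log(n/\epsilon)+|\log(\mu J_0)|$. Take $u_0$ constant, $\beta_0=1/(4J_0)$, and a suitable $m$ depending only on $A,L_0,\epsilon$. Then Algorithm 1 attains $J(u_k)\le(1+\epsilon)J^*$ after at most $C_A(L_0/\epsilon)^C$ iterations, each costing $O(N\log N)$ operations.*

*Proof.* Applying (1.3) to a minimizer gives $J^*\le J_0\le CJ^*(1+\mu J_0\log n)$. Stop as soon as $\beta_k\ge CN(1+\mu J_0\log n)/(\epsilon J_0)$. Then $N/(2\beta_k)\le\epsilon J^*/2$, $L(J^*)\le CL_0$ and $k\le CmL_0$. Now choose $m$ by Theorem 2.3. □

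For noisy data, $J^*$ is often dominated by the noise. The next bound does not charge for noise that stays below the threshold.

THEOREM 2.5 (One iteration per doubling). *Let $f=Kv+\rho+\xi$, where $\|Dv\|_1+\frac\mu2\|\rho\|^2\le V$, $\xi$ has mean zero, and*

$$\|\mu DG_\gamma K^T\xi\|_\infty\le1/8\qquad\text{for }\gamma\in\{0,\mu t_0,\dots,\mu t_k\}. \tag{2.2}$$

*If $m=1$, $\beta_0\le1/(4V)$ and $\beta_k\ge N/V$, then*

$$\|Du_k\|_1+\mu\|K(u_k-v)\|^2\le C_AL(V)^CV.$$

COROLLARY 2.6. *Let $f-Kv$ have independent $\mathcal N(0,\varsigma^2)$ entries, and let $V\ge\|Dv\|_1+\varsigma$. Take $u_0$ constant, $m=1$, $\beta_0=1/(4V)$, and $\mu=c_0/(\varsigma\log n)$ with a small absolute $c_0$. For $k=\lceil\log_24N\rceil$, with probability at least $1-1/N$,*

$$\|K(u_k-v)\|^2\le C_A\,\varsigma V\log^C(n+V/\varsigma).$$

*Proof.* Let $\rho$ be the constant image equal to the mean of the noise, and let $\xi$ be the rest. By Section 1.1, the components in (2.2) are Gaussian with standard deviation $O(\mu\varsigma\sqrt{\log n})$. A union bound gives (2.2) and $\frac\mu2\|\rho\|^2\le\varsigma$ with the stated probability. □

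For $K=I$ and $\varsigma\log n\le V\le\varsigma N$, this is the minimax rate up to logarithms [7, 12].

**2.4. Related ideas.** As $\beta$ grows, the algorithm passes from fine to coarse length scales. We show that each feature is resolved while its scale is being processed, and that frozen features have little effect afterwards.

Several standard devices enter. Lemma 3.1 uses the sectorial functional calculus [6]. Lemma 3.2 is an analogue of the count of large wavelet coefficients in [2]. Proposition 3.4 uses exponential weights in the manner of [3]. Section 4 uses Nirenberg's difference quotients and Stampacchia's truncated test functions.

**3. Localization analysis.** In this section $m\ge1$ is arbitrary, $f$ has a decomposition as in Theorem 2.5, and $\beta_0\le1/(4V)$. Theorem 2.3 corresponds to $\xi=0$, $v$ a minimizer, and $V=J^*$. Dividing images by $V$ and multiplying $\mu,\beta$ by $V$, we may assume $V=1$.

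Fix the last iteration under consideration. Let $Z$ be the maximum of $N$, $m$, $\mu$, $1/\mu$, $t_0$, the last $\beta_k$, and a large constant depending on $A$. Put $\Sigma=Z^{20}$. We write $a\lesssim b$ if $a\le C_A(\log Z)^Cb$, and $O^*(b)$ for a quantity whose absolute value is $\lesssim b$. All indices satisfy $k\lesssim m$.

Define

$$T_\sigma=DG_{\mu\sigma}D^T,\qquad\Phi_\sigma=I-T_\sigma,\qquad\phi_\sigma=\mu\sigma K^TKG_{\mu\sigma},\qquad g_\sigma=\mu DG_{\mu\sigma}K^Tf.$$

For $\sigma>0$ we have $0\le T_\sigma\le I$ and $\Phi_\sigma D=\phi_\sigma D$. Put $\ell_\sigma=\ell(\mu\sigma)$ and $\theta_\sigma=\sigma\ell_\sigma^2$. By Definition 2.1(a), $\theta_\sigma$ is nondecreasing, and for $\sigma\ge t$,

$$\sigma\ell_\sigma\ge\sqrt{\sigma/t}\;t\ell_t,\qquad\theta_\sigma\ge\sqrt{\sigma/t}\;\theta_t\min\{1,s/\ell_t\}. \tag{3.1}$$

For $Z^{-1}\le\sigma\le\Sigma$, the number $\lambda$ in (2.1) is at most some $\Lambda\lesssim1$. Summing (2.1) over $\mathbb Z^2$ gives

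$$\sum_x|T_\sigma(x)|\Big(1+\frac{|x|}{\ell_\sigma}\Big)\exp\frac{|x|}{2\Lambda\ell_\sigma}\lesssim1,\qquad\sum_x|x||\nabla T_\sigma(x)|\lesssim1,\qquad\sum_x|\nabla\phi_\sigma(x)|\lesssim\frac1{\ell_\sigma}. \tag{3.2}$$

The part of $g_\sigma$ that does not come from $\xi$ is

$$g_\sigma^\circ=\sigma^{-1}\phi_\sigma Dv+\mu DG_{\mu\sigma}K^T\rho.$$

The symbol of $DG_\gamma K^T$ is bounded by $(4\gamma)^{-1/2}$, and $\|\phi_\sigma Dv\|_1\lesssim1$. Hence

$$\|g_\sigma^\circ\|\le\sigma^{-1}+(2\sigma)^{-1/2},\qquad\sum_x\min\{1,|g_\sigma^\circ(x)|\}^2\lesssim1/\sigma. \tag{3.3}$$

Call a pair of fields $(z,q)$ *admissible for $f$* if $z=Du$ and $D^Tq+\mu K^T(Ku-f)=0$ for some $u$. Then $u=G_{\mu\sigma}(D^T(z-\sigma q)+\mu\sigma K^Tf)$ for every $\sigma>0$, so

$$T_\sigma q=g_\sigma-\sigma^{-1}\Phi_\sigma z. \tag{3.4}$$

For the iterates, put

$$z_k=Du_k,\qquad p_k=P_{t_k}(z_k),\qquad q_k=(z_k-w_{k-1})/t_{k-1}.$$

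Step 2 says that $(z_k,q_k)$ is admissible for $f$ when $k\ge1$, and that $z_{k+1}=T_{t_k}w_k+t_kg_{t_k}$. Since $t_0\ge4$, (2.2) and (3.3) give $\|q_1\|_\infty=\|g_{t_0}\|_\infty\le1$.

LEMMA 3.1. *For all $k\ge1$, $\|q_k\|_\infty\lesssim1$ and $\|w_k\|_\infty\lesssim Z^2$.*

*Proof.* By (3.4), $q_{k+1}=T_{t_k}q_k+\Phi_{t_k}p_k$. Thus

$$q_{k+1}=q_1+\sum_{j=1}^kB_j(p_j-q_1),\qquad B_j=T_{t_k}\cdots T_{t_{j+1}}\Phi_{t_j}.$$

The term $j=k$ is bounded by (3.2).

On the range of $D$ we have $T_\sigma=(I+\sigma Q)^{-1}$, where $Q\ge0$ has symbol $\mu|\hat K|^2/\hat{\mathcal L}$. On the orthogonal complement, $T_\sigma=0$. For $j<k$, Cauchy's formula on the rays $\arg\zeta=\pm\pi/4$ therefore gives

$$B_j=\frac1{2\pi i}\int\psi_j(\zeta)T_{-1/\zeta}\frac{d\zeta}\zeta,\qquad\psi_j(\zeta)=t_j\zeta\prod_{l=j}^k(1+t_l\zeta)^{-1}.$$

On these rays $|1+t_l\zeta|\ge1+t_l|\zeta|/\sqrt2$. The resulting bounds for $|\psi_j|$ telescope. Using also $\sum t_j\le2Z^2$, we get

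$$\sum_{j<k}|\psi_j(\zeta)|\le C\min\{Z^2|\zeta|,\,1,\,Z/|\zeta|\}.$$

By (2.1), $\|T_{-1/\zeta}\|_{\infty\to\infty}\le C_A\log^C(Z+|\zeta|+1/|\zeta|)$. Integration gives $\sum_j\|B_j\|_{\infty\to\infty}\lesssim1$, which proves the first claim. The second follows from $|w_k|\le|w_{k-1}|+t_{k-1}|q_k|$. □

We next locate the pixels where the data are strong. Let

$$S(\sigma,\eta)=\{x:\ |g^\circ_{\sigma'}(x)|>\eta\text{ for some }\sigma'\in[\sigma,\Sigma]\}.$$

LEMMA 3.2. *For $Z^{-1}\le\sigma\le\Sigma$ and $0<\eta\le1$, the set $S(\sigma,\eta)$ is covered by $O^*(\eta^{-2}/\theta_\sigma)$ balls of radius $\ell_\sigma$.*

*Proof.* Suppose first that $\ell_\sigma\le n$. The density $\nu=|Dv|+\frac\mu2\rho^2$ has mass at most one on $\Omega$. By (2.1), the Cauchy–Schwarz inequality, and the monotonicity of $\ell$ and $\theta$, every $\sigma'\in[\sigma,\Sigma]$ satisfies

$$|g^\circ_{\sigma'}(x)|\lesssim y(x)+\sqrt{y(x)},\qquad y(x)=\frac1{\theta_\sigma}\sum_{x'\in\mathbb Z^2}\nu(x')\exp\Big(-\frac{|x-x'|}{\Lambda\ell_\sigma}\Big).$$

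Take a maximal $\ell_\sigma$-separated subset $\{x_i\}$ of $S(\sigma,\eta)$. Each point has $y(x_i)\gtrsim\eta^2$. The periodic extension of the subset is also $\ell_\sigma$-separated, so $\sum_iy(x_i)\lesssim1/\theta_\sigma$. This gives the count.

If $\ell_\sigma>n$, one ball covers $\Omega$, and $\theta_\sigma=1/\mu$. Section 1.1 gives

$$\|g^\circ_{\sigma'}\|_\infty\lesssim\mu(\|v-\operatorname{mean}v\|+\|\rho\|)\lesssim\mu+\sqrt\mu.$$

So either the set is empty, or $1\lesssim\mu/\eta^2$ and one ball is allowed. □

For zero data, admissible pairs satisfy $\langle z,q\rangle\le0$. The following lemma localizes this fact.

LEMMA 3.3. *If $(z,q)$ is admissible for $f$, $\omega\ge0$ and $0<\tau\le\Sigma$, then*

$$\begin{aligned}\langle\omega z,q\rangle\le{}&\langle\omega\Phi_\tau z,q\rangle+\langle[\Phi_\tau,\omega]z,q\rangle+\langle\omega z,T_\Sigma q\rangle\\&+\int_\tau^\Sigma\Big(\langle\omega\Phi_\sigma z,g_\sigma\rangle+\langle[\Phi_\sigma,\omega]z,T_\sigma q\rangle\Big)\frac{d\sigma}\sigma.\end{aligned}$$

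*This holds for any datum $f$, with $g_\sigma$ formed from that datum.*

*Proof.* Since $\sigma\partial_\sigma T_\sigma=-\Phi_\sigma T_\sigma$, we have $I=\Phi_\tau+T_\Sigma+\int_\tau^\Sigma\Phi_\sigma T_\sigma\,d\sigma/\sigma$. Insert this identity before $q$, and move each factor $\Phi$ to the other side of the inner product. By (3.4),

$$\langle\omega\Phi_\sigma z,T_\sigma q\rangle=\langle\omega\Phi_\sigma z,g_\sigma\rangle-\sigma^{-1}\|\Phi_\sigma z\|_\omega^2.$$

Dropping the last term proves the claim. □

PROPOSITION 3.4 (Confinement). *For $k\ge1$, outside a neighborhood of $S(t_k,1/8)$ of radius $O^*(\ell_{t_k})$,*

$$|z_k-t_{k-1}g_{t_{k-1}}|\le Z^{-3}\qquad\text{and}\qquad w_k=0.$$

*This neighborhood has $O^*(1/t_k)$ pixels.*

*Proof.* Let $S=S(t_k,1/8)$ and $R=\ell_{t_k}/\alpha$, where $0<\alpha\le1/(2\Lambda)$ will be chosen below. Put

$$\omega(x)=\min\{1,\ Z^{-20}\exp(\operatorname{dist}(x,S)/R)\},$$

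with $\omega=1$ if $S$ is empty. Then

$$|\omega(x)-\omega(x')|\le\frac{|x-x'|}R\exp\Big(\frac{|x-x'|}R\Big)\min\{\omega(x),\omega(x')\}. \tag{3.5}$$

Fix $j<k$. Put $d=T_{t_j}w_j$ and $e=(d-w_j)/t_j=q_{j+1}-g_{t_j}$. The pair $(d,e)$ is admissible for zero data.

We have $|g_{t_j}|\le1/4$ off $S$ and $|g_{t_j}|\le3Z$ everywhere. Lemma 3.1 therefore gives $|e|\lesssim1+Z^{-19}/\omega$. By (3.2), the same bound holds for $T_\sigma e$ when $t_j\le\sigma\le\Sigma$. Moreover,

$$\|\omega d\|_1\lesssim\|\omega w_j\|_1,\qquad\|d\|_1\lesssim Z^3,\qquad\|d\|^2\lesssim Z^5.$$

Apply Lemma 3.3 to $(d,e)$ with $\tau=t_j$.

- The first term equals $-t_j\langle\omega T_{t_j}e,e\rangle$. Schur's test and (3.2) give $\|\omega^{1/2}T_{t_j}\omega^{-1/2}-T_{t_j}\|\lesssim\alpha$. Since $T_{t_j}\ge0$, the term is $\lesssim\alpha t_j\|e\|_\omega^2$.
- By (3.2) and (3.5), the commutator terms total $O^*(\alpha\|\omega w_j\|_1+Z^{-16})$.
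- By (3.4), the term containing $T_\Sigma$ is at most $\|d\|^2/\Sigma\lesssim Z^{-15}$.

We can thus choose $\alpha$, with $1/\alpha\lesssim1$, so that

$$2\langle\omega d,e\rangle\le t_j\|e\|_\omega^2+\tfrac12\|\omega w_j\|_1+O^*(Z^{-15}).$$

Let $W_j=\|w_j\|_\omega^2+\frac{t_j}2\|\omega w_j\|_1$. The identity $|d|^2=|w_j|^2+2t_jd\cdot e-t_j^2|e|^2$ yields

$$\|d\|_\omega^2\le W_j+O^*(Z^{-14}).$$

Off $S$ we have $|w_{j+1}|\le(|d|-t_j/4)_+$, because $t_{j+1}\ge t_j/2$. Hence $|w_{j+1}|^2+\frac{t_j}2|w_{j+1}|\le|d|^2$ there. On $S$ the weight is $Z^{-20}$. Therefore

$$W_{j+1}\le\|d\|_\omega^2+O^*(Z^{-15}).$$

Since $W_0=0$ and $k\lesssim Z$, these two inequalities give $\|T_{t_{k-1}}w_{k-1}\|_\omega^2\lesssim Z^{-13}$.

At distance at least $20R\log Z$ from $S$ we have $\omega=1$, and the first claim follows. At such pixels $|z_k|\le t_{k-1}/4+Z^{-3}<t_k$, so $w_k=0$. Lemma 3.2 bounds the size of the neighborhood by $O^*(\ell_{t_k}^2/\theta_{t_k})=O^*(1/t_k)$. □

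*Proof of Theorem 2.5.* By Lemma 3.1 and Proposition 3.4,

$$\|w_j\|_1\le\|w_{j-1}\|_1+t_{j-1}\|q_j\|_\infty|\operatorname{supp}w_j|\le\|w_{j-1}\|_1+O^*(1).$$

Since $k\lesssim1$ and $Nt_k\le1$, we get $\|Du_k\|_1\lesssim1$. Admissibility gives

$$\mu\|K(u_k-v)\|^2=\langle\mu DG_0K^T\xi-q_k,\,D(u_k-v)\rangle+\mu\langle\rho,K(u_k-v)\rangle.$$

The first term is $O^*(1)$. The second is at most $1+\frac\mu2\|K(u_k-v)\|^2$. □

**4. Convergence analysis.** We now take $\xi=0$ and $J^*=1$. Minimizing (1.2) over $w$ gives

$$F_t(u)=\sum_xh_t(Du(x))+\frac\mu2\|Ku-f\|^2,\qquad h_t(z)=\max_{|p|\le1}\Big(p\cdot z-\frac t2|p|^2\Big).$$

The maximum is attained at $P_t(z)$, and $F_t\le J\le F_t+Nt/2$.

Let $u_k^*$ minimize $F_{t_k}$, and put

$$z_k^*=Du_k^*,\qquad p_k^*=P_{t_k}(z_k^*),\qquad w_k^*=z_k^*-t_kp_k^*.$$

Optimality means that $(z_k^*,p_k^*)$ is admissible for $f$. Also $\|w_k^*\|_1+\frac{t_k}2\|p_k^*\|^2\le1$.

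LEMMA 4.1. *For $k\ge1$,*

$$\|w_k\|_1+t_k\|p_k\|^2+t_k\|q_k\|^2\lesssim1,\qquad\sum_{j=1}^kt_j\|p_j-q_j\|^2\lesssim1, \tag{4.1}$$

*and*

$$F_{t_k}(u_k)\le1+\frac1m+\frac1{2m}\sum_{j=1}^kt_j\big(\|p_j\|^2-\|p_j^*\|^2\big). \tag{4.2}$$

*Proof.* Since $\|q_1\|_\infty\le1$, we have $q_1=P_{t_0}(z_1)$, so $u_1$ minimizes $F_{t_0}$. Replacing $u_0$ by $u_1$ does not change the run, and we make this replacement.

Step 2 decreases (1.2), which is $\beta$-strongly convex in $w$. Moreover $\partial_th_t=-\frac12|P_t|^2$, and $t_{k-1}-t_k=t_k/m$. These facts give

$$F_{t_k}(u_k)+\frac{t_{k-1}}2\|q_k-P_{t_{k-1}}(z_k)\|^2\le F_{t_{k-1}}(u_{k-1})+\frac{t_k}{2m}\|p_k\|^2. \tag{4.3}$$

By Proposition 3.4, $|p_k|\le\min\{1,2|g_{t_{k-1}}|\}+Z^{-3}/t_k$ outside $O^*(1/t_k)$ pixels. Thus (3.3) gives $t_k\|p_k\|^2\lesssim1$. Summing (4.3), and using $k\lesssim m$ and $|P_{t_{k-1}}(z_k)-p_k|\le|p_k|/m$, proves (4.1).

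The image $u_j^*$ minimizes $\langle p_j^*,Du\rangle+\frac\mu2\|Ku-f\|^2$. Inserting $p_j^*$ in the definition of $h_{t_{j+1}}$ therefore gives

$$\min F_{t_{j+1}}\ge\min F_{t_j}+\frac{t_j}{2(m+1)}\|p_j^*\|^2.$$

Hence $\sum_{j=1}^k\frac{t_j}{2m}\|p_j^*\|^2\le(1+1/m)(1-\min F_{t_0})$. Together with the sum of (4.3), this proves (4.2). □

It remains to show that the dual fields $p_k$ follow the exact ones.

PROPOSITION 4.2 (Tracking). *For any block $\mathcal B$ of at most $m$ consecutive positive indices,*

$$\frac1m\sum_{k\in\mathcal B}t_k\|p_k-p_k^*\|^2\lesssim m^{-1/4096}.$$

The proof occupies the next two subsections. Let $t$ be the largest threshold in the block, so that $t/3\le t_k\le t$ for $k\in\mathcal B$. Write $\ell=\ell_t$ and $\theta=\theta_t$. Fix $M\in[1,m^{1/16}]$, to be chosen later, and put $\delta=M^{-7}\ell$.

We use the norms

$$\|a\|_X=\inf_{a=a_1+a_2}\big(\|a_1\|_1+t^{-1/2}\|a_2\|\big),\qquad\|e\|_Y=\max\{\|e\|_\infty,\,t^{1/2}\|e\|\}.$$

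They satisfy $\sum|a||e|\le\|a\|_X\|e\|_Y$. Both are translation invariant and monotone in the pointwise length. Thus an operator dominated by a convolution kernel is bounded in either norm by the sum of that kernel.

**4.1. Regularity outside a small set.** Let $\Delta_ha(x)=a(x+h)-a(x)$. For a $(1/R)$-Lipschitz function $\chi$ and $t\le\sigma\le\Sigma$, (3.2) gives

$$\|[\Phi_\sigma,\chi]a\|_X\lesssim\frac{\ell_\sigma}R\|a\|_X,\qquad\|[\Phi_\sigma,\chi]\Delta_ha\|_X\lesssim\frac{|h|}R\|a\|_X,\qquad\|\Phi_\sigma\Delta_hDu\|_X\lesssim\frac{|h|}{\ell_\sigma}\|Du\|_X. \tag{4.4}$$

The first bound also holds in the 2-norm. For the second, split $h$ into unit steps and sum by parts against $T_\sigma(x-x')(\chi(x')-\chi(x))$. The third uses $\Phi_\sigma D=\phi_\sigma D$.

Since $tP_t$ is a projection onto a disc, we also have, pointwise,

$$\Delta_hz_k\cdot\Delta_hp_k\ge t_k|\Delta_hp_k|^2\ge0, \tag{4.5}$$

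and likewise for the starred fields.

LEMMA 4.3. *There is a union $E$ of balls, with radii $1\le r_i\lesssim\ell$, such that*

$$\sum_ir_i\lesssim\frac{M^{-1/2}}{t\ell},\qquad\#\{\text{balls}\}\lesssim\frac{M^{-1/2}\max\{1,\ell/s\}}\theta, \tag{4.6}$$

*and such that for every $|h|\le\delta$,*

$$\frac1m\sum_{k\in\mathcal B}\sum_{x\notin E}\big(\Delta_hz_k\cdot\Delta_hp_k+\Delta_hz_k^*\cdot\Delta_hp_k^*\big)(x)\lesssim M^{-1/2}.$$

*Proof.* Let $k_0$ be the last index before $\mathcal B$ with $t_{k_0}\ge Mt$, or $k_0=0$ if there is none. Put $\tau=M^9t$. By (3.1), $\delta/\ell_\tau\le M^{-5/2}$.

Let $\chi:\Omega\to[0,1]$ be a $(1/\ell_\tau)$-Lipschitz function that vanishes within distance $\ell_\tau$ of

$$\operatorname{supp}w_{k_0}\cup S(\tau,M^{-2})$$

and equals one beyond distance $2\ell_\tau$. By Lemma 3.2 and Proposition 3.4, the set $\{\chi<1\}$ is covered by $O^*(1/\theta_{Mt})$ balls of radius $O^*(\ell_{Mt})$ and $O^*(M^4/\theta_\tau)$ balls of radius $3\ell_\tau$. Let $E$ be their union. Then (4.6) follows from (3.1).

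Write $\Delta=\Delta_h$. Let $(z,q)$ be either $(z_k,q_k)$ with $k_0<k\le\max\mathcal B$, or $(z_k^*,p_k^*)$ with $k\in\mathcal B$. The preceding estimates give

$$\|z\|_X\lesssim\sqrt M,\qquad\|z\|\lesssim\sqrt Z,\qquad\|q\|_Y\lesssim1.$$

Apply Lemma 3.3, with weight $\chi$, to $(\Delta z,\Delta q)$, which is admissible for $\Delta f$.

- By (4.4), the first term and the commutator terms total $O^*(M^{-5/2}\|z\|_X)$.
- If $\chi(x)>0$, neither $x$ nor $x+h$ lies in $S(\tau,M^{-2})$. With (3.3), this gives $\|\chi\Delta g_\sigma\|_Y\lesssim M^{-2}$ for $\tau\le\sigma\le\Sigma$. So the data terms total $O^*(M^{-2}\|z\|_X)$.
- By (3.3) and (3.4), $\|T_\Sigma\Delta q\|_Y\lesssim Z^{-9}\le M^{-2}$.

Consequently

$$\langle\chi\Delta z,\Delta q\rangle\lesssim M^{-3/2}. \tag{4.7}$$

This settles the starred terms.

For the iterates, $w_k=z_k-t_kp_k$ and $w_{k-1}=z_k-t_{k-1}q_k$. Expanding squares and using (4.5) gives

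$$|\Delta w_k|^2-|\Delta w_{k-1}|^2\le-t_k\Delta z_k\cdot\Delta p_k+2t_{k-1}\Delta z_k\cdot\Delta q_k.$$

Multiply by $\chi$ and sum over pixels and over $k_0<k\le\max\mathcal B$. We have $\chi\Delta w_{k_0}=0$ and $\sum_{k>k_0}t_{k-1}\le4mMt$. Thus (4.7) yields

$$\sum_kt_k\langle\chi\Delta z_k,\Delta p_k\rangle\lesssim mtM^{-1/2}.$$

All terms are nonnegative, so we may keep only those with $k\in\mathcal B$. □

**4.2. Proof of Proposition 4.2.** Fix $k\in\mathcal B$ and put $d=z_k-z_k^*$ and $e=q_k-p_k^*$. This pair is admissible for zero data, and $\|d\|_X+\|e\|_Y\lesssim1$. Let $\mathcal A$ denote averaging over a ball of radius $\delta/2$ in $\Omega$, and put $\bar d=\mathcal A^2d$.

*A bound for $\bar d$.* Consider the pixels whose $\delta$-ball carries more than $M\theta$ of the mass of $|w_k|+|w_k^*|$. Choose a maximal disjoint family of such balls. It shows that these pixels are covered by $O^*(1/(M\theta))$ balls of radius $\max\{1,2\delta\}$. Add these balls to $E$ and call the result $E_k$. The bounds (4.6) still hold.

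If $\delta\le2n$, then off $E_k$,

$$|\mathcal A^2(w_k-w_k^*)|\le CM\theta/\delta^2=CM^{15}t.$$

This field has 1-norm $O^*(1)$, and $\|t_k(p_k-p_k^*)\|^2\lesssim t$. If $\delta>2n$, then $\mathcal A$ is the global mean and $\bar d=0$. In both cases,

$$\sum_{x\notin E_k}|\bar d(x)|^2\lesssim M^{15}t. \tag{4.8}$$

*Coercivity after averaging.* For $|p|\le1$, let

$$\Gamma(y,p)=h_{t_k}(y)+\frac{t_k}2|p|^2-y\cdot p\ge0.$$

It vanishes at $p=P_{t_k}(y)$. Direct expansion gives

$$(y-y')\cdot(p-p')=\Gamma(y,p')+\Gamma(y',p)-\Gamma(y,p)-\Gamma(y',p').$$

In particular, $\Gamma(z_k(x+h),p_k(x))\le(\Delta_hz_k\cdot\Delta_hp_k)(x)$, and likewise with stars.

Comparison with the midpoint of $p$ and $p'$ gives $\Gamma(y,p)+\Gamma(y,p')\ge\frac{t_k}4|p-p'|^2$. Hence

$$(y-y')\cdot(p-p')\ge\frac{t_k}2|p-p'|^2-2\Gamma(y,p)-2\Gamma(y',p').$$

Take $y=z_k(x+h)$, $y'=z_k^*(x+h)$, $p=p_k(x)$ and $p'=p_k^*(x)$. Average over $h$ with the kernel of $\mathcal A^2$, and write $p_k-p_k^*=e+(p_k-q_k)$. For every weight $0\le\omega\le1$ vanishing on $E_k$, we obtain

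$$\frac{t_k}2\|p_k-p_k^*\|_\omega^2\le\langle\omega\bar d,e\rangle+\varepsilon_k. \tag{4.9}$$

Here $\varepsilon_k$ is the sum, off $E_k$, of $|\bar d||p_k-q_k|$ and twice the averaged $\Gamma$ terms. By Lemma 4.3, (4.8) and (4.1),

$$\frac1m\sum_{k\in\mathcal B}\varepsilon_k\lesssim M^{-1/2}+M^{15/2}m^{-1/2}\le2M^{-1/2}. \tag{4.10}$$

We now choose $M$ and $\omega$. At scales near or below the blur width, $E_k$ consists of few balls. At much larger scales it may consist of many, but their total perimeter is small.

*Case 1: $\ell\le m^{1/128}s$.* Take $M=m^{1/16}$ and $R=M^{1/8}\ell$. Put $\chi=\min\{1,\operatorname{dist}(\cdot,E_k)/R\}$ and $\omega=\chi^2$. By (4.6),

$$t\,|\{\omega<1\}|\lesssim tM^{-3/8}R^2/\theta=M^{-1/8}.$$

Commuting one average with $\omega$ gives

$$\langle\omega\bar d,e\rangle=\langle\omega\mathcal Ad,\mathcal Ae\rangle+O^*(\delta/R).$$

Apply Lemma 3.3 to $(\mathcal Ad,\mathcal Ae)$, with zero data and $\tau=t$. Its first term is

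$$-t\langle\chi^2T_t\mathcal Ae,\mathcal Ae\rangle\le t\,\|[T_t,\chi]\|\,\|e\|^2\lesssim\ell/R.$$

The commutator terms are $O^*(\ell/R)$ by (4.4). The remaining term is at most $\|d\|^2/\Sigma\lesssim Z^{-19}$. Since $|p_k-p_k^*|\le2$, (4.9) now gives

$$t_k\|p_k-p_k^*\|^2\lesssim M^{-1/8}+\varepsilon_k.$$

By (4.10), the block average is $O^*(m^{-1/128})$.

*Case 2: $\ell>m^{1/128}s$.* Take $M=m^{1/2048}$, so that $\ell>M^{16}s$. Here $\mu t\ell^2=1$. Put $a=t\ell$, so that $\mu a^2=t$ and $\mu a=1/\ell$.

For each ball of $E_k$, take a radial cutoff that rises linearly from zero at radius $r_i$ to one at radius $2r_i$. Let $\chi$ be the product of these cutoffs. By (4.6),

$$a\|D\chi\|_1+t\,|\{\chi<1\}|\lesssim t\ell\sum_ir_i\lesssim M^{-1/2}. \tag{4.11}$$

Define

$$y=\frac{\mathcal A^2(u_k-u_k^*)}a,\qquad\varphi=a\chi\tanh y,\qquad\omega=\chi\operatorname{sech}^2y,\qquad W=t\sum_x\chi\,y\tanh y.$$

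Taylor's formula gives $|D\varphi-\omega\bar d|\le C(a|D\chi|+\chi|\bar d|^2/a)$. Hence, by (4.8) and (4.11),

$$\|D\varphi-\omega\bar d\|_1\lesssim M^{-1/2}+M^{15}/\ell\lesssim M^{-1/2}. \tag{4.12}$$

Testing the admissibility equation for $(d,e)$ against $\varphi$ gives

$$\langle D\varphi,e\rangle=-W+\mu\big\langle\varphi,(\mathcal A^2-K^TK)(u_k-u_k^*)\big\rangle.$$

Both $\mathcal A^2$ and $K^TK$ are averages of translations, with first moments at most $\delta$ and $2As$. Therefore

$$\|(\mathcal A^2-K^TK)(u_k-u_k^*)\|_X\lesssim(\delta+s)\|d\|_X\lesssim M^{-7}\ell.$$

Since $\tanh^2y\le y\tanh y$, we also have $\|\varphi\|_Y\le a(1+\sqrt W)$. It follows that

$$\langle D\varphi,e\rangle\le-W+O^*\big(M^{-7}(1+\sqrt W)\big)\le-W/2+O^*(M^{-7}).$$

Combining this with (4.9) and (4.12) gives

$$t_k\|p_k-p_k^*\|_\omega^2+W\lesssim M^{-1/2}+\varepsilon_k.$$

Finally, $\chi\le\omega+\chi\,y\tanh y$ and $|p_k-p_k^*|\le2$. With (4.11), this yields $t_k\|p_k-p_k^*\|^2\lesssim M^{-1/2}+\varepsilon_k$. By (4.10), the block average is $O^*(m^{-1/4096})$. □

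*Proof of Theorem 2.3.* The indices split into $O^*(1)$ blocks. By Lemma 4.1, Proposition 4.2 and the Cauchy–Schwarz inequality,

$$F_{t_k}(u_k)-1\lesssim\frac1m+\frac1m\sum_{j=1}^k\sqrt{t_j}\,\|p_j-p_j^*\|\lesssim m^{-1/8192}.$$

We have $\log Z\le C_A+L(J^*)+\log m$. The powers of $\log m$ are absorbed by lowering the exponent to $10^{-4}$. Use $J\le F_{t_k}+Nt_k/2$ and undo the normalization. □

**5. The need for continuation.** In this section $K=I$ and $\mu=1$. We compare with steps 1 and 2 of Algorithm 1 at a fixed threshold $t$, with no restriction on $\|Du_0\|_\infty$. We also compare with split Bregman, or ADMM [5], with exact linear solves. Starting from $p_{-1}=0$, it reads

$$y_k=Du_k+tp_{k-1},\quad p_k=P_t(y_k),\quad w_k=y_k-tp_k,\quad u_{k+1}=G_t\big(D^T(w_k-tp_k)+tf\big).$$

THEOREM 5.1 (Fixed penalties). *For every $R>1$ there is $c_R>0$ with the following property. For all large $n$, there is an image $f$ on which both methods satisfy $J(u_k)\ge RJ^*>0$ for $1\le k\le c_Rn$. This holds for every fixed $\beta>0$ and for both starts $u_0=0$ and $u_0=f$.*

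*Proof.* Let $x_k$ be the field passed to the linear solve, namely $w_k$ or $w_k-tp_k$. Put $q_{k+1}=(Du_{k+1}-x_k)/t$, so that $D^Tq_k=f-u_k$. For any image $v$,

$$\langle q_k,D(u_k-v)\rangle\le\tfrac14\|f-v\|^2,\qquad-\langle p_k,w_k-Dv\rangle\le\|Dv\|_1.$$

Expanding squares with these inequalities gives, for both methods,

$$\|D(u_k-v)\|^2+t^2\|q_k\|^2\le\|D(u_0-v)\|^2+6ktJ(v). \tag{5.1}$$

Indeed, in the first method each iteration increases $\|D(u_k-v)\|^2$ by at most $2tJ(v)$. In the second, the Douglas–Rachford identity [10]

$$y_{k+1}=\tfrac12y_k+\tfrac12(Du_{k+1}+tq_{k+1})$$

gives the same increment for $\|y_k-Dv\|^2$, and $\|x_k-Dv\|^2\le\|y_k-Dv\|^2+4tJ(v)$. In both methods, the left side of (5.1) is at most $\|x_{k-1}-Dv\|^2+tJ(v)$.

Fix a large integer $b$. Let $a_1$ be a horizontal field equal to $b$ at one pixel, to $1/b$ at $b^3$ other pixels, and to zero elsewhere. Take these pixels at mutual distance at least five. Put

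$$a_2(x)=(0,\sin(2\pi jx_2/n)),\qquad j=\lceil b^{3/2}\rceil,\qquad f=D^T(a_1+a_2/b).$$

Keeping only the contribution of the large entry shows that $J^*\le Cb$. Also $J(0)$, $J(f)$ and $\|Df\|$ are at most a constant $C_b$. Let $k\le\eta^2n$, with $\eta$ small depending on $b$.

Suppose $t\le1/(\eta n)$. Then (5.1) with $v=u_0$ gives $\|D(u_k-u_0)\|^2\le C_b\eta$. The horizontal component of $Df$ is $2b$ at the large entry and $2/b$ at each small one. If $u_0=f$, it follows that $\|Du_k\|_1\ge b^2$. If $u_0=0$, it follows that $\|u_k-f\|^2\ge b^2/8$.

Suppose $t>1/(\eta n)$. Then (5.1) with $v=f$ gives $\|q_k\|\le C_b\eta n$. Since $\|DD^Ta_2\|\le C_b/n$,

$$\|Du_k\|_1\ge\langle u_k,D^Ta_2\rangle=b^{-1}\|D^Ta_2\|^2-\langle q_k,DD^Ta_2\rangle\ge cb^2.$$

In every case $J(u_k)\ge cbJ^*$. Choose $b\ge R/c$. □

On these images, Theorem 2.3 gives the factor $1+\epsilon$ in a number of iterations polynomial in $\log n$ and $1/\epsilon$, from either start. The next result shows that nearly logarithmically many penalty values are needed when the schedule is chosen in advance.

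THEOREM 5.2 (Number of penalty values). *Suppose steps 1 and 2, run from $u_0=f$ with one schedule $\beta_0\le\dots\le\beta_{k-1}$, give $J(u_k)\le RJ^*$ for every $f$, where $R\ge1$. Then the schedule contains at least $c\log n/\log(2Rk)$ distinct values.*

*Proof.* For $1\le j\le n/4$, take $a_2$ as above. Put $\eta=1/(3R)$, $\lambda=4\sin^2(\pi j/n)$ and $f=\eta D^Ta_2$. Then $Df=\eta\lambda a_2$ and $J^*\le J(0)=\eta^2\lambda N/4$.

As long as $t_i\ge\lambda$, we have $w_i=0$ and $Du_{i+1}=t_iDf/(t_i+\lambda)$. So $\|D(u_{i+1}-f)\|^2\le\|Df\|^2/4$ during these steps. Each later step increases this squared distance by at most $2t_i\|Df\|_1$.

Suppose no $t_i$ lies in $[\eta\lambda/(16k),\lambda)$. Then $\|D(u_k-f)\|^2\le\|Df\|^2/2$, and

$$\|Du_k\|_1\ge\langle Du_k,a_2\rangle\ge\eta\lambda N/8>RJ^*,$$

a contradiction. As $j$ varies, at least $c\log n/\log(2Rk)$ of these intervals are disjoint. □

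**6. Concluding remarks.** For regular blurs, geometric continuation makes the iteration of [14] a nearly linear time approximation scheme for the isotropic TV/$L^2$ model. Its fastest version, with one iteration per doubling, already satisfies an oracle inequality. Already for denoising, no fixed penalty gives a comparable bound from the standard starts, with or without multipliers.

Two questions remain open. Our proof gives a very large exponent of $1/\epsilon$, and we do not know the true one. The analysis also does not cover box, motion or out-of-focus blurs, whose symbols have zeros.
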